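# Maximal and Weak Maximal Points of Concave Set-Valued Functions for Almost Every Ordering Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued function from \(R^n\) to \(R^m\), \(m\ge2\), with convex graph is maximized with respect to a closed pointed convex cone with nonempty interior. For almost every rotation of the cone, the interior points of the domain at which some weak maximal element is not maximal are shown to form a set that is empty if \(n\le2\) and has \((n-2)\)-dimensional Hausdorff measure zero if \(n\ge3\). The threshold and the exponent are sharp. At all other interior right-hand sides, Fritz John conditions characterize the maximal points of concave problems with finite-dimensional objective and constraint spaces. The proof extends the Ewald–Larman–Rogers theorem to segments parallel to a fixed subspace of any codimension.

**Key Words.** Set-valued functions, weak maximal points, optimality conditions, segments on convex surfaces, Hausdorff measure.

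## 1. Introduction

In this paper, we determine how often the maximal and weak maximal points of a concave set-valued problem can differ. The question comes from Corley (Ref. 1), who proved Fritz John conditions in terms of tangent cones and remarked that such cones seem unable to tell the two notions apart. His sufficient conditions for a maximal point require a strictly positive multiplier, which his necessary conditions do not supply. At a single point, the remark is correct. For the cone \(R^2_+\), the point \((0,1)\) is maximal in the unit disk and only weak maximal in \([-1,1]^2\), although the tangent cones agree.

The main result is that, for almost every position of the cone, there is nothing to tell apart outside a very small set of parameters. Suppose that the graph is convex, with \(m\) objectives and \(n\) parameters, and that the parameter is interior to the domain. Then there are no exceptional parameters if \(n\le2\), and they form an \(\mathcal H^{n-2}\)-null set if \(n\ge3\) (Theorem 5.1). For \(n\ge3\), a single function has an exceptional set of dimension at least \(n-2\) for every ordering cone (Theorem 5.2). Off the exceptional set, the Fritz John conditions are necessary and sufficient for maximality (Theorem 6.1). Conditions of that strength for *weak* optimality are well known; see Jahn and Rauh (Ref. 2). Equality of the two notions is also a standard hypothesis in the stability theory going back to Tanino and Sawaragi (Ref. 3).

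The closest earlier work is in convex geometry. Ewald, Larman, and Rogers (Ref. 4) proved that the directions of the boundary segments of a convex body in \(R^m\) have \(\sigma\)-finite \(\mathcal H^{m-2}\)-measure. The related theorem on convex bodies in general relative position (Ref. 5, Section 2.3) gives our conclusion for one fixed parameter, and hence a Lebesgue null exceptional set. Larman and Rogers (Ref. 6) treated segments parallel to a fixed hyperplane. Pavlica and Zajíček (Refs. 7 and 8) studied balls parallel to a fixed subspace, related segments to critical values of differences of convex functions, and gave a full proof of Landis's Morse–Sard theorem for such functions of two variables. Their work essentially covers the emptiness assertion when \(m=2\). Theorem 4.2 gives the sharp exponent for every \(m\), including the borderline codimension two, for which we know of no earlier proof when \(m\ge3\).

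We use the Macbeath regions of Ref. 4 and the differences of convex functions of Ref. 7. The new step is to show that most of these regions persist over comparatively long distances in the parameter. It was suggested by the density argument in Sard's theorem (Ref. 9) and by Cheeger's differentiation theory (Ref. 10). The examples are modeled on Whitney's (Ref. 11).

## 2. Maximization of Concave Set-Valued Functions

Let \(Y=R^m\) and \(Z=R^n\), where \(m\ge2\) and \(n\ge1\). An *ordering cone* is a closed pointed convex cone \(K\subset Y\) with nonempty interior \(K^0\). Its dual is \(K^+=\{l: l\cdot y\ge0\text{ for all }y\in K\}\). For \(y_0\in B\subset Y\), write \(y_0\in\max(B;K)\) if \(B\cap(y_0+K)=\{y_0\}\), and \(y_0\in\operatorname{wmax}(B;K)\) if \(B\cap(y_0+K^0)=\emptyset\).

A set-valued function is *concave* if its graph is convex. For a convex cone \(K_0\), it is *\(K_0\)-concave* if subtracting \(K_0\) from its values makes it concave. Given a concave \(H:Z\to2^Y\), the first problem is to

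\[
\text{maximize } y,\quad\text{subject to } y\in H(b). \tag{1}
\]

Its exceptional set is

\[
N(H,K)=\{b\in\operatorname{int}\operatorname{Dom}(H):\operatorname{wmax}(H(b);K)\ne\max(H(b);K)\}.
\]

The second problem is that of Ref. 1 with right-hand side \(b\):

\[
\text{maximize } F(x),\quad\text{subject to } x\in E,\quad G(x)\cap(b+D)\neq\emptyset. \tag{2}
\]

Here \(X\) is a real normed space, \(F:X\to2^Y\), \(G:X\to2^Z\), and \(D\subset Z\) is a convex cone.

A *flag* is a pair \((v,l)\) of orthogonal unit vectors of \(Y\). Let \(P(K)\) be the set of flags with \(v\in K\) and \(l\in K^+\). For convex \(C\subset Z\times Y\), let \(P(C)\) consist of the triples \((b,v,l)\), with \((v,l)\) a flag, having the following property: for some \(u\in Z\), \(y\in Y\), and \(t>0\), both \((b,y)\) and \((b,y+tv)\) lie in \(C\) and maximize the functional \((u,l)\) over \(C\).

**Lemma 2.1.** Let \(H\) be concave, \(K\) an ordering cone, and \(b\in\operatorname{int}\operatorname{Dom}(H)\).

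(a) If \(y_0\in\operatorname{wmax}(H(b);K)\), then \((b,y_0)\) maximizes over \(Gr(H)\) a functional \((u,l)\) with \(l\in K^+\), \(|l|=1\).

(b) If \(b\in N(H,K)\), then \((b,v,l)\in P(Gr(H))\) for some \((v,l)\in P(K)\).

**Proof.** Separating \(H(b)\) from \(y_0+K^0\) gives a unit \(l\in K^+\) maximized over \(H(b)\) at \(y_0\). The concave function \(b'\mapsto\sup l\cdot H(b')\) is finite at the interior point \(b\), so it has a supergradient \(-u\) there. This proves (a). If also \(y_1\in H(b)\) and \(y_1-y_0\in K\setminus\{0\}\), then \(l\cdot(y_1-y_0)=0\), which proves (b). □

The *box* of radius \(r\) about a flag \((v_0,l_0)\) is the set of flags satisfying

\[
|v-v_0|\le r,\qquad |l-l_0|\le r,\qquad |l_0\cdot v|\le r^2.
\]

**Lemma 2.2.** Let \(K\) be an ordering cone. The Haar probability of the orthogonal maps \(\rho\) for which \(P(\rho K)\) meets a given box of radius \(r\le1\) is at most \(cr^m\), where \(c\) depends only on \(m\).

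**Proof.** Take a maximal subset of \(P(K)\) whose distinct members satisfy \(|v-v'|+|l-l'|>r\). For \(\alpha,\beta>0\), the projections of \(\alpha v-\beta l\) onto \(K\) and \(-K^+\) are \(\alpha v\) and \(-\beta l\). Projections are nonexpansive. Hence these points are \(r/2\)-separated as \((v,l)\) runs over the subset and \(\alpha,\beta\) run over a grid of step \(r\) in \([1,2]\). The subset therefore has at most \(cr^{2-m}\) members. For two flags of \(P(K)\),

\[
0\le l'\cdot v\le l'\cdot v+l\cdot v'=-(l-l')\cdot(v-v'),
\]

so the boxes of radius \(r\) about these members cover \(P(K)\).

If boxes of radius \(r\) about \((v_0,l_0)\) and \((v_1,l_1)\) share a flag \((v,l)\), then

\[
|l_0\cdot v_1|=|l_0\cdot v+(l_0-l_1)\cdot(v_1-v)-l_1\cdot v|\le4r^2 .
\]

Thus \((v_1,l_1)\) lies in the box of radius \(2r\) about \((v_0,l_0)\). For a uniformly distributed flag, the conditions on \(v_1\) have probability at most \(cr^m\). Given \(v_1\), the condition on \(l_1\) has probability at most \(cr^{m-2}\). Summing over the cover gives the result. □

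A *cylinder* is the product of a closed ball of radius \(R\) in \(Z\) with a box of radius \(r\le R\). Its *weight* is \(r^{m-1}R^{n-1}\). Let \(\Psi_\delta(\mathcal A)\) be the infimum of the total weights of countable covers of \(\mathcal A\) by cylinders with \(R\le\delta\), and let \(\Psi=\lim_{\delta\to0}\Psi_\delta\). This is Carathéodory's construction. Hence \(\Psi\) is a Borel regular outer measure and is continuous along arbitrary increasing sequences of sets (Ref. 12, Sections 2.1.5 and 2.10.1).

## 3. Caps, Sections, Oscillation

Let \(g:R^d\to R\) be such that \(g-|\cdot|^2/2\) is convex. Its conjugate \(g^*\) is finite and differentiable. Write \(\zeta(p)=\nabla g^*(p)\), so that \(p\in\partial g(\zeta)\) exactly when \(\zeta=\zeta(p)\). Then

\[
\Theta(p,p'):=(p-p')\cdot(\zeta(p)-\zeta(p'))\ge|\zeta(p)-\zeta(p')|^2 .
\]

Hence \(\zeta(\cdot)\) is nonexpansive. Its derivative \(A(p)\) exists almost everywhere and is symmetric, with \(0\le A(p)\le I\). Put

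\[
\Gamma(\zeta,p)=g(\zeta)+g^*(p)-\zeta\cdot p\ge0,\qquad \Delta_\theta g(\zeta)=g(\zeta+\theta)+g(\zeta-\theta)-2g(\zeta).
\]

For \(\varepsilon>0\), define the *cap*, its difference body, and the *section* by

\[
Q(\zeta,\varepsilon)=\{p:\Gamma(\zeta,p)\le\varepsilon\},\qquad V=Q-Q,\qquad S(\zeta,\varepsilon)=\{\theta:\Delta_\theta g(\zeta)\le\varepsilon\}.
\]

These are convex bodies, \(V\) and \(S\) are symmetric, and \(S\) lies in the ball of radius \(\sqrt\varepsilon\). Also let

\[
Q^\gamma=\{p:p+\gamma V\subset Q\},\qquad \gamma_0=1/(2d+2).
\]

Volume is denoted by \(|\cdot|\) and the polar body by \(S^\circ\). The following facts are standard (Refs. 5 and 13).

**Result 3.1.** (a) The support function of \(Q(\zeta,\varepsilon)\) at \(\theta\) is \(\inf_{t>0}[g(\zeta+t\theta)-g(\zeta)+\varepsilon]/t\).

(b) If \(p_c\) is the centroid of \(Q\), then \(p_c+V/(d+1)\subset Q\).

(c) For symmetric convex bodies, \(|S||S^\circ|\) lies between two positive constants depending only on \(d\).

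(d) If a nonnegative function on a Euclidean space has an \(L\)-Lipschitz gradient, its square root is \(\sqrt{L/2}\)-Lipschitz.

**Lemma 3.1.** Let \(Q,V,S\) be taken at \((\zeta,\varepsilon)\), and let \(\Lambda\ge1\).

(a) \(S(\zeta,\Lambda\varepsilon)\subset\Lambda S\) and \(V(\zeta,\Lambda\varepsilon)\subset\Lambda V\).

(b) \(\varepsilon V^\circ\subset S\subset3\varepsilon V^\circ\).

(c) If \(\theta\in S/2\), then \(\partial g(\zeta+\theta)\subset Q\) and \(S/4\subset S(\zeta+\theta,\varepsilon)\subset4S\).

(d) \(Q^{\gamma_0}\) contains a translate of \(Q/2\), and \(\varepsilon^d/|S|\le c|Q^{\gamma_0}|\), where \(c\) depends only on \(d\).

**Proof.** Part (a) follows from convexity. After subtracting an affine function, assume that \(g\ge0=g(\zeta)\).

If \(\theta\in S\), taking \(t=1\) in Result 3.1(a) shows that the support function of \(V\) at \(\theta\) is at most \(3\varepsilon\). For any \(\theta\), the same formula shows that the support function of \(Q\) at \(\pm\theta\) is at least \(\min\{\varepsilon,g(\zeta\pm\theta)\}\). So that of \(V\) is at least \(\varepsilon\) when \(\theta\notin S\). This proves (b).

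Let \(\theta\in S/2\). For \(p\in\partial g(\zeta+\theta)\),

\[
\Gamma(\zeta,p)=p\cdot\theta-g(\zeta+\theta)\le g(\zeta+2\theta)\le\varepsilon .
\]

If \(\omega\in S/2\), then \(\theta\pm\omega\in S\), so \(\Delta_\omega g(\zeta+\theta)\le2\varepsilon\). If instead \(\omega\in S(\zeta+\theta,\varepsilon)\), then \(g(\zeta+\theta+\omega)+g(\zeta+\theta-\omega)\le2\varepsilon\). Since \(\zeta\pm\omega/2\) is the midpoint of \(\zeta+\theta\pm\omega\) and \(\zeta-\theta\), we get \(\Delta_{\omega/2}g(\zeta)\le2\varepsilon\). Now (a) gives (c).

Finally, \((p_c+Q)/2\subset Q^{\gamma_0}\) and \(|V|\le(d+1)^d|Q|\) by Result 3.1(b). Since \(\varepsilon S^\circ\subset V\), Result 3.1(c) gives (d). □

**Lemma 3.2.** Let \(a,\gamma\in(0,1]\) and \(\Lambda\ge1\). If the sets \(\zeta_j+aS(\zeta_j,\varepsilon)\) are disjoint, then no point lies in more than \((4\Lambda/(a\gamma))^d\) of the sets \(Q^\gamma(\zeta_j,\Lambda\varepsilon)\).

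**Proof.** Fix \(p\), and let \(\Omega=\{\zeta:\Gamma(\zeta,p)\le3\Lambda\varepsilon\}\). Suppose that \(p\in Q^\gamma(\zeta_j,\Lambda\varepsilon)\). The identity

\[
\Gamma(\zeta_j+\theta,p)+\Gamma(\zeta_j-\theta,p)=2\Gamma(\zeta_j,p)+\Delta_\theta g(\zeta_j)
\]

shows that \(\zeta_j+S(\zeta_j,\varepsilon)\subset\Omega\). For \(\zeta\in\Omega\) and \(h\in\gamma V(\zeta_j,\Lambda\varepsilon)\),

\[
(\zeta-\zeta_j)\cdot h=\Gamma(\zeta,p)+\Gamma(\zeta_j,p+h)-\Gamma(\zeta_j,p)-\Gamma(\zeta,p+h)\le4\Lambda\varepsilon .
\]

By Lemma 3.1(a) and (b), \(\Omega\subset\zeta_j+(4\Lambda/\gamma)S(\zeta_j,\varepsilon)\). Each of the disjoint sets in question thus fills at least the fraction \((a\gamma/(4\Lambda))^d\) of \(\Omega\). □

The constants in the next lemma do not depend on the shape of the cap. For \(N\ge1\), let

\[
Q_N=\{p\in Q:|(\zeta(p)-\zeta)\cdot h|\le N\varepsilon\text{ for all }h\in V\}.
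\]

The convex function \(q=\Gamma(\zeta,\cdot)\) has gradient \(\zeta(p)-\zeta\) and takes values in \([0,\varepsilon]\) on \(Q\). Hence \(Q^\gamma\subset Q_{1/\gamma}\).

**Lemma 3.3.** Given \(d\), \(L\ge1\), \(N\ge1\), and \(\alpha>0\), there exist \(\gamma,\beta\in(0,1)\) with the following property. Let \(Q=Q(\zeta,\varepsilon)\) be any cap, and let \(f:R^d\to R^n\) satisfy \(|f(p)-f(p')|^2\le L^2\Theta(p,p')\). Suppose that

\[
|Df(p)h|^2\le\beta^2\,h\cdot A(p)h,\qquad\text{for all }h,
\]

almost everywhere on a measurable set \(W\) with \(|Q^\gamma\setminus W|\le\beta|Q|\). Then the oscillation of \(f\) on \(Q_N\) is at most \(\alpha\sqrt\varepsilon\).

**Proof.** Let \(p\in Q_N\), \(0<s\le1/2\), and \(p_s=p+s(p_c-p)\). By convexity,

\[
(p_c-p)\cdot\nabla q(p_s)\le[q(p_c)-q(p_s)]/(1-s)\le2\varepsilon,
\]

so \(\Theta(p,p_s)\le s(N+2)\varepsilon\).

Put \(\gamma=s\gamma_0\), and let \(0<t\le\gamma\). The segment \([p_s,p_c]\) lies in \(Q^{2\gamma}\), so its translates by vectors \(w\in tV\) lie in \(Q^\gamma\). Consequently,

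\[
\Theta(p_s,p_s+w),\ \Theta(p_c,p_c+w)\le2t\varepsilon/\gamma,\qquad \Theta(p_s+w,p_c+w)\le2\varepsilon/\gamma .
\]

The function \(f\) is Lipschitz. Almost everywhere, \(|Df\,h|^2\le\kappa^2h\cdot Ah\), where \(\kappa=\beta\) on \(W\) and \(\kappa=L\) elsewhere. Take \(h=p_c-p_s\). By the Schwarz inequality, for almost every \(w\in tV\),

\[
|f(p_c+w)-f(p_s+w)|^2\le\frac{2\varepsilon}{\gamma}\int_0^1\kappa(p_s+w+\tau h)^2\,d\tau .
\]

Since \(|tV|\ge t^d|Q|\), the mean of the integral over \(w\in tV\) is at most \(\beta^2+L^2\beta t^{-d}\). Therefore,

\[
\frac{|f(p)-f(p_c)|}{\sqrt\varepsilon}\le L\sqrt{s(N+2)}+2L\sqrt{2t/\gamma}+\sqrt{2(\beta^2+L^2\beta t^{-d})/\gamma}.
\]

Choose \(s\), then \(t\), then \(\beta\) so that the right side is at most \(\alpha/2\). □

## 4. Segments Parallel to a Subspace

The positive results of the paper all follow from the next theorem.

**Theorem 4.1.** For every convex set \(C\subset Z\times Y\), \(\Psi(P(C))=0\).

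**Proof.** Each triple of \(P(C)\) belongs to \(P(C')\), where \(C'\) is the intersection of the closure of \(C\) with a ball of integer radius about the origin. So assume that \(C\) is compact.

*Step 1. Parametrization.* Let \((b,v,l)\in P(C)\), with associated \(u\). Let \(\Phi\) be the set on which \(l\) is maximized over \(\{y:(b,y)\in C\}\), and let \(k\ge1\) be its dimension. After a signed permutation of coordinates and a positive rescaling of \((u,l)\), write

\[
y=(\tau,z,s),\qquad l=(\sigma,\eta,1)\qquad\text{in }R^k\times R^{m-1-k}\times R,
\]

where \(y\mapsto\tau\) is a bijection of the affine hull of \(\Phi\) onto \(R^k\). The image of \(\Phi\) contains points \(\tau_0\) and \(\tau_i=\tau_0+\lambda e_i\), \(i=1,\dots,k\), with \(\tau_0\) and \(\lambda>0\) rational. There are countably many choices of coordinates, \(k\), \(\tau_0\), and \(\lambda\), so we fix one.

Let \(d=n+m-1-k\), and write \(\zeta=(\xi,\eta)\in R^d\) with \(\xi\in R^n\). A vector \(\delta\in R^n\) is identified with \((\delta,0)\). Define

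\[
g_i(\zeta)=\max\{\xi\cdot b-|b|^2/2+\eta\cdot z+s:(b,\tau_i,z,s)\in C\},
\]
\[
\psi_i=g_i-g_0,\qquad g=|\cdot|^2/2+g_0+\dots+g_k .
\]

Each \(g_i\) is the conjugate of a function that remains convex when \(|b|^2/2\) is subtracted. Thus subgradients \((b,z)\) at \(\zeta\) and \((b',z')\) at \(\zeta'\) satisfy

\[
(b-b',z-z')\cdot(\zeta-\zeta')\ge|b-b'|^2 .
\]

In particular, \(b_i(\zeta)=\nabla_\xi g_i(\zeta)\) exists everywhere and is nonexpansive in \(\xi\). So \(\nabla_\xi g=\xi+\sum b_i\) is \((k+2)\)-Lipschitz in \(\xi\). In the notation of Section 3 for this \(g\),

\[
|b_i(\zeta(p))-b_i(\zeta(p'))|^2\le\Theta(p,p'). \tag{3}
\]

Let \(\Sigma\) be the Borel set where all \(g_i\) are differentiable and \(b_0=\dots=b_k\). On \(\Sigma\), put

\[
l(\zeta)=(-\psi_1/\lambda,\dots,-\psi_k/\lambda,\ \eta,\ 1),\qquad v_i(\zeta)=(\lambda e_i,\ \nabla_\eta\psi_i,\ \psi_i-\eta\cdot\nabla_\eta\psi_i).
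\]

Let \(L_{i,\zeta}\) be the affine function tangent to \(\psi_i\) at \(\zeta\in\Sigma\). It does not depend on the variable \(\xi\), and

\[
l(\zeta)\cdot v_i(\zeta')=L_{i,\zeta'}(\zeta)-\psi_i(\zeta). \tag{4}
\]

Let \(J(\zeta)\) be the set of triples \((b_0(\zeta),v/|v|,l(\zeta)/|l(\zeta)|)\) with \(v=\sum_{i=1}^kt_iv_i(\zeta)\) and \(|t|=1\).

For the triple with which we started, take \(\zeta=(u+b,\eta)\). The maximizers of \(\xi\cdot b'-|b'|^2/2+l\cdot y\) over \(C\) are exactly the points of \(\{b\}\times\Phi\). Hence the maximum defining \(g_i(\zeta)\) is attained only at \((b,y_i)\), where \(y_i\in\Phi\) lies over \(\tau_i\). It follows that \(\zeta\in\Sigma\), \(l(\zeta)=l\), and \(v_i(\zeta)=y_i-y_0\). So the triple belongs to \(J(\zeta)\), and it suffices to prove that \(\Psi(J(\Sigma))=0\).

By (3), \(D(b_i\circ\zeta)(p)\) vanishes on the kernel of \(A(p)\) for almost every \(p\). Using the pseudoinverse of \(A(p)\), we obtain a Borel matrix function \(B(p)\) with \(D(b_0\circ\zeta)=B(p)A(p)\) almost everywhere. Lipschitz functions that agree on a set have the same derivative almost everywhere on it. Thus, for all \(i\),

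\[
D(b_i\circ\zeta)(p)=B(p)A(p),\qquad\text{for almost every }p\in\nabla g(\Sigma). \tag{5}
\]

By countable subadditivity, we may fix an integer \(\nu\) and replace \(\Sigma\) by its part where \(|\zeta|\le\nu\) and \(\|B(\nabla g(\zeta))\|\le\nu\). Then \(\nabla g(\Sigma)=\{p:\zeta(p)\in\Sigma\}\) is a bounded Borel set. From now on, \(c\) denotes constants depending only on the data fixed so far, \(0<\varepsilon<1\), and \(S(\zeta)=S(\zeta,\varepsilon)\).

*Step 2. Covering stable points.* Let \(M\ge0\). Call \(\zeta\in\Sigma\) *\(M\)-stable* at level \(\varepsilon\) if, for every \(\delta\in R^n\) with \(|\delta|\le M\sqrt\varepsilon\),

\[
S(\zeta)/12\subset S(\zeta+\delta)\subset12S(\zeta), \tag{6}
\]
\[
|\psi_i(\zeta+\theta+\delta)-\psi_i(\zeta+\theta)|\le\varepsilon,\qquad\text{for all }i\text{ and }\theta\in S(\zeta)/4. \tag{7}
\]

Every point is \(0\)-stable. Given any set \(\Sigma'\) of \(M\)-stable points, choose a maximal family of points \(\zeta_j\in\Sigma'\) with disjoint *cells*

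\[
\zeta_j+\{\delta\in R^n:|\delta|\le M\sqrt\varepsilon\}+S(\zeta_j)/24 .
\]

The family is finite, since \(g\) is Lipschitz on bounded sets. We claim that \(J(\Sigma')\) is covered by cylinders with \(R=c(M+1)\sqrt\varepsilon\) and total weight at most

\[
c(M+1)^{n-1}\sum_j\varepsilon^d/|S(\zeta_j)|. \tag{8}
\]

Fix \(\zeta=\zeta_j\), and consider any \(\zeta'\in\Sigma'\) whose cell meets that of \(\zeta\), say at

\[
\zeta^*=\zeta+\delta+\theta=\zeta'+\delta'+\theta' .
\]

By (6) and Lemma 3.1(c), \(S(\zeta)/48\subset S(\zeta^*)\subset48S(\zeta)\), and likewise for \(\zeta'\). We have \(|\psi_i-L_{i,\zeta}|\le\varepsilon\) on \(\zeta+S(\zeta)\), because the first-order remainders of \(g_i\) and \(g_0\) lie in \([0,\varepsilon]\) there. By (7), both \(L_{i,\zeta}\) and \(L_{i,\zeta'}\) are therefore within \(2\varepsilon\) of \(\psi_i\) on \(\zeta^*+S(\zeta^*)/384\). Comparing these affine functions gives

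\[
\nabla\psi_i(\zeta')-\nabla\psi_i(\zeta)\in c\varepsilon S(\zeta)^\circ,\qquad |L_{i,\zeta'}(\zeta)-\psi_i(\zeta)|\le c\varepsilon. \tag{9}
\]

Also \(|\eta-\eta'|\le\sqrt\varepsilon\). From (4) and (9),

\[
|l(\zeta')-l(\zeta)|\le c\sqrt\varepsilon,\qquad |l(\zeta)\cdot v_i(\zeta')|\le c\varepsilon. \tag{10}
\]

By (3) and Lemma 3.1(b) and (c), \(|b_0(\zeta+\theta)-b_0(\zeta)|\le\sqrt\varepsilon\), and likewise at \(\zeta'\). Hence

\[
|b_0(\zeta')-b_0(\zeta)|\le2(M+1)\sqrt\varepsilon .
\]

Now sort the vectors \(v=\sum t_iv_i(\zeta')\) arising from all such \(\zeta'\). The unit vector \(t\) is located to within \(\sqrt\varepsilon\) by one of \(c\varepsilon^{-(k-1)/2}\) choices. The body \(\varepsilon S(\zeta)^\circ\) contains the ball of radius \(\sqrt\varepsilon\). So, by (9), the \(z\)-component of \(v\) is then located to within \(c\sqrt\varepsilon\) by one of

\[
c|\varepsilon S(\zeta)^\circ|\varepsilon^{-d/2}\le c\varepsilon^{d/2}/|S(\zeta)|
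\]

choices. By (10), its last component is then also determined to within \(c\sqrt\varepsilon\).

The lengths of \(v\) and \(l(\zeta')\) are bounded above and away from zero. By (10), each resulting class of flags lies in a box of radius \(c\sqrt\varepsilon\). Its center is obtained by normalizing \(l(\zeta)\) and the projection of one of the vectors \(v\) onto \(l(\zeta)^\perp\). Each corresponding cylinder has weight at most \(c(M+1)^{n-1}\varepsilon^{(m+n-2)/2}\). Since \(m+n-2=d+k-1\), the claim follows.

*Step 3. A criterion for stability.* Fix \(M\ge1\), and set

\[
\Lambda=\max\{16(k+2)M^2,\ [1+(1+(k+1)\nu)M]^2\},\qquad N=\Lambda/\gamma_0 .
\]

Take \(\gamma,\beta\) from Lemma 3.3 with \(L=1+\nu\) and \(\alpha=1/[(k+1)M\sqrt\Lambda]\).

Partition \(\Sigma\) into finitely many Borel pieces \(\Sigma_0\) as follows. For each piece, there is a constant matrix \(B\) with \(\|B\|\le\nu\) such that \(\|B(p)-B\|\le\beta\) on \(W=\nabla g(\Sigma_0)\). Fix one piece. We show that \(\zeta\in\Sigma_0\) is \(M\)-stable whenever

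\[
|Q^\gamma(\zeta,\Lambda\varepsilon)\setminus W|\le\beta|Q(\zeta,\Lambda\varepsilon)|. \tag{11}
\]

Let \(f_i(\zeta')=b_i(\zeta')-B\zeta'\) and \(f=\sum f_i\). Then

\[
\nabla_\xi\psi_i=f_i-f_0,\qquad \nabla_\xi g(\zeta')=\widetilde B\zeta'+f(\zeta'), \tag{12}
\]

where \(\widetilde B\) is a constant matrix with \(\|\widetilde B\|\le1+(k+1)\nu\). By (3), (5), and (11), Lemma 3.3 applies to \(f_i\circ\zeta\) at level \(\Lambda\varepsilon\). Thus each \(f_i\) has oscillation at most \(\sqrt\varepsilon/[(k+1)M]\) on

\[
\Xi=\{\zeta(p):p\in Q_N(\zeta,\Lambda\varepsilon)\}.
\]

Let \(|\delta|\le M\sqrt\varepsilon\), \(\theta\in S(\zeta)/4\), and \(0\le t\le1\). Since \(\Delta_{4\delta}g\le16(k+2)|\delta|^2\le\Lambda\varepsilon\), we have \(\theta+t\delta\in S(\zeta,\Lambda\varepsilon)/2\). Lemma 3.1(b) and (c) give \(\zeta+\theta+t\delta\in\Xi\).

Since \(f_i-f_0\) vanishes at \(\zeta\), integrating the first identity in (12) proves (7). Integrating the second shows that \(g(\zeta+\theta+\delta)-g(\zeta+\theta)\) is an affine function of \(\theta\) plus a function with oscillation at most \(\varepsilon\). Hence \(\Delta_\theta g(\zeta+\delta)\le3\varepsilon\), which gives the first inclusion in (6).

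For the second inclusion, let \(p\in Q^{\gamma_0}(\zeta,\varepsilon)\) and \(e=\widetilde B^{\,T}\delta\). By Result 3.1(d) and the choice of \(\Lambda\),

\[
p+te+\gamma_0V(\zeta,\varepsilon)\subset Q(\zeta,\Lambda\varepsilon).
\]

By Lemma 3.1(a), \(p+te\in Q^{1/N}(\zeta,\Lambda\varepsilon)\), so \(\zeta(p+te)\in\Xi\). The first \(n\) coordinates of any \(p'\) are \(\nabla_\xi g(\zeta(p'))\). Using this and (12), we find

\[
\frac{d}{dt}\Gamma(\zeta+t\delta,p+te)=\delta\cdot[f(\zeta+t\delta)-f(\zeta(p+te))]\le\varepsilon .
\]

Therefore \(Q^{\gamma_0}(\zeta,\varepsilon)+e\subset Q(\zeta+\delta,2\varepsilon)\), and so \(V(\zeta,\varepsilon)/2\subset V(\zeta+\delta,2\varepsilon)\). Lemma 3.1(b) now yields

\[
S(\zeta+\delta)\subset6\varepsilon V(\zeta+\delta,2\varepsilon)^\circ\subset12\varepsilon V(\zeta,\varepsilon)^\circ\subset12S(\zeta).
\]

*Step 4. Counting.* Let \(U\supset W\) be bounded and open. For \(h=1,2,\dots\), put

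\[
\Sigma_h=\{\zeta\in\Sigma_0:Q(\zeta,1/h)\subset U\}.
\]

The caps at \(\zeta\in\Sigma_0\) are compact and decrease to the single point \(\nabla g(\zeta)\), so \(\Sigma_h\) increases to \(\Sigma_0\). Fix \(h\), let \(\Lambda\varepsilon\le1/h\), and split \(\Sigma_h\) into its \(M\)-stable points and the rest.

Apply Step 2 to the stable points. Let \(\delta\) run over the points of a cubic lattice of step \(3\sqrt\varepsilon\) in \(R^n\), containing the origin, with \(|\delta|\le M\sqrt\varepsilon\). There are at least \(M^n/c\) of them. By (6), the sets \(\zeta_j+\delta+S(\zeta_j+\delta)/288\) are disjoint. By Result 3.1(d) in the variable \(\xi\),

\[
Q(\zeta_j+\delta,\varepsilon)\subset Q(\zeta_j,\Lambda\varepsilon)\subset U .
\]

Lemmas 3.1(d) and 3.2, together with (6), give

\[
M^n\sum_j\frac{\varepsilon^d}{|S(\zeta_j)|}\le c\sum_{j,\delta}|Q^{\gamma_0}(\zeta_j+\delta,\varepsilon)|\le c|U| .
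\]

The weight (8) is thus at most \(c|U|/M\).

Apply Step 2 to the remaining points, regarded as \(0\)-stable. Each violates (11). By Lemmas 3.1(d) and 3.2, their weight (8) is at most

\[
\frac c\beta\sum_j|Q^\gamma(\zeta_j,\Lambda\varepsilon)\setminus W|\le c_M|U\setminus W|,
\]

where \(c_M\) does not depend on \(\varepsilon\), \(h\), or \(U\).

Let \(\varepsilon\to0\), then \(h\to\infty\), and then \(|U\setminus W|\to0\). We obtain \(\Psi(J(\Sigma_0))\le c|W|/M\). The sets \(W\) of different pieces are disjoint, so

\[
\Psi(J(\Sigma))\le c|\nabla g(\Sigma)|/M .
\]

Since \(M\) is arbitrary, the proof is complete. □

**Theorem 4.2.** Let \(C\subset Z\times Y\) be convex. Consider the segments of \(C\) that are parallel to \(Y\) and lie in a supporting hyperplane not parallel to \(Y\). Their directions form a set of \(\mathcal H^{m-2+n/2}\)-measure zero. In particular, this set is null in the unit sphere of \(Y\) if \(n\le2\).

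**Proof.** The vectors \(v\) of a box of radius \(r\le1\) are covered by \(cr^{2-m}\) balls of radius \(r^2\). These contribute at most

\[
cr^{2-m}r^{2(m-2)+n}\le cr^{m-1}R^{n-1}
\]

to the Hausdorff sum. The conclusion follows from Theorem 4.1. □

## 5. Maximal Points for Problem (1)

Below, "almost every \(\rho\)" may be read either for Haar measure on the orthogonal maps of \(Y\) or for Lebesgue measure on the invertible linear maps.

**Theorem 5.1.** Let \(H:R^n\to2^{R^m}\) be concave, and let \(K\) be an ordering cone. For almost every \(\rho\), the set \(N(H,\rho K)\) is empty if \(n\le2\) and has \(\mathcal H^{n-2}\)-measure zero if \(n\ge3\).

**Proof.** Let \(s=\max\{n-2,0\}\). By Theorem 4.1, for each \(i\) there is a cover of \(P(Gr(H))\) by cylinders with radii \(r_j\le R_j\le2^{-i}\) and total weight at most \(2^{-i}\). Let \(\varphi_i(\rho)\) be the sum of \(R_j^s\) over the cylinders whose boxes meet \(P(\rho K)\). This is a Borel function, since each such condition on \(\rho\) is closed. By Lemma 2.1, the balls of these cylinders cover \(N(H,\rho K)\). By Lemma 2.2, the Haar integral satisfies

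\[
\int\varphi_i\,d\rho\le c\sum_jr_j^mR_j^s\le c\sum_jr_j^{m-1}R_j^{n-1}\le c2^{-i}.
\]

Hence \(\varphi_i(\rho)\to0\) for almost every orthogonal \(\rho\). This proves the assertion for \(n\ge3\). For \(n\le2\), \(\varphi_i(\rho)\) counts the covering balls, so it is eventually zero.

The constant in Lemma 2.2 does not depend on the cone. The same bound therefore holds for \(\int\varphi_i(\rho\rho_0)\,d\rho\), for every invertible \(\rho_0\). Integrating in \(\rho_0\) against the standard Gaussian measure, which is orthogonally invariant, gives the version for invertible maps. □

**Corollary 5.1.** Suppose also that \(Gr(H)\) is compact. For almost every \(\rho\), the function \(b\mapsto\max(H(b);\rho K)\) has a compact value and is Hausdorff continuous at every interior point of \(\operatorname{Dom}(H)\) outside the set in Theorem 5.1.

**Proof.** The argument is standard. The function \(H\) is continuous at such a point \(b\). As \(b_j\to b\), limits of maximal elements of \(H(b_j)\) are therefore weak maximal in \(H(b)\), and hence maximal. Conversely, let \(y\) be maximal in \(H(b)\). Take \(y_j\in H(b_j)\) with \(y_j\to y\), and maximal elements \(y_j'\in y_j+\rho K\) of \(H(b_j)\). Every cluster point of \(y_j'\) lies in \(H(b)\cap(y+\rho K)=\{y\}\). □

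We next show that neither the threshold nor the exponent can be improved.

**Theorem 5.2.** Let \(m\ge2\) and \(n\ge3\). There is a concave \(H:R^n\to2^{R^m}\) with compact graph such that \(N(H,K)\) has Hausdorff dimension at least \(n-2\) for every ordering cone \(K\).

**Proof.** For an even integer \(a\ge8\), let \(\mathcal D=\{0,2,\dots,a-2\}^n\). Choose \(\pi:\mathcal D\to\{0,1,\dots,a^2-1\}\) so that every fiber has at least \(q_a=\lfloor(a/2)^n/a^2\rfloor\ge1\) elements. For a sequence \(\omega=(\omega_j)_{j\ge1}\) in \(\mathcal D\), put

\[
b(\omega)=\sum_j\omega_ja^{-j},\qquad t(\omega)=\sum_j\pi(\omega_j)a^{-2j}.
\]

If two sequences first differ at place \(j\), then \(|b-b'|\ge a^{-j}\) and \(|t-t'|\le a^{2-2j}\). Thus

\[
|t(\omega)-t(\omega')|\le a^2|b(\omega)-b(\omega')|^2. \tag{13}
\]

For each \(t\in[0,1]\), there are \(q_a\) choices at every place that give \(t(\omega)=t\). By the mass distribution principle, the corresponding points \(b(\omega)\) form a set of dimension at least \(\log q_a/\log a\). This tends to \(n-2\) as \(a\to\infty\).

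Let \(H_a:R^n\to2^{R^2}\) have as its graph the convex hull of the points

\[
\big(b(\omega),\ \pm1,\ \mp t(\omega)-a^2|b(\omega)|^2\big)
\quad\text{and}\quad
(b,\ 0,\ -a^2|b|^2),\quad b\in[-1,2]^n .
\]

By (13), the affine function

\[
t(\omega)y_1+y_2+2a^2b(\omega)\cdot b-a^2|b(\omega)|^2
\]

is nonpositive at all these points. It vanishes at the two points belonging to \(\omega\). So, with \(t=t(\omega)\), the functional \((t,1)\) is maximized over \(H_a(b(\omega))\) on a segment of direction \((1,-t)\).

Enumerate as \((L_j,a_j)\) all pairs in which \(a_j\ge8\) is even and \(L_j\) belongs to a countable dense set of injective linear maps \(R^2\to Y\). Define

\[
H(b)=\sum_jc_jL_jH_{a_j}(b),
\]

with \(c_j>0\) so small that the \(j\)th term lies in the ball of radius \(2^{-j}\). The graph of \(H\) is compact and convex, and its domain is \([-1,2]^n\).

Given \(K\), choose \(L\) from the dense set with \(L(1,0)\in K^0\) and \(L(1,-1)\notin K\). For some \(t\in(0,1)\), the nonzero vector \(v=L(1,-t)\) lies on the boundary of \(K\). Take a nonzero \(l\in K^+\) with \(l\cdot v=0\). Since \(l\cdot L(1,0)>0\), the vector \(L^Tl\) is a positive multiple of \((t,1)\).

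For every \(a\) and every \(\omega\) with \(t(\omega)=t\), the functional \(l\) is therefore maximized over \(H(b(\omega))\) on a segment of direction \(v\). The initial point of this segment is weak maximal but not maximal. Letting \(a\to\infty\) completes the proof. □

The same construction shows that Theorem 4.2 is sharp. The graph of \(H_a\times[-1,1]^{m-2}\) has segments of all directions \((1,-t(\omega),w)\) with \(|w|\le1\). For \(n\ge3\), these fill an open subset of the sphere. For \(n\le2\), take instead \(\pi\) injective with even values. The numbers \(t(\omega)\) then form a set of dimension \(n\log(a/2)/(2\log a)\), so the dimension of the set of these directions approaches \(m-2+n/2\).

## 6. Optimality Conditions for Problem (2)

Let \(E\subset\operatorname{Dom}(F)\cap\operatorname{Dom}(G)\) be convex. Suppose that \(F\) is \(K_0\)-concave and \(G\) is \(D\)-concave on \(E\). Denote the set of attainable values in (2) by

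\[
F_b=\bigcup\{F(x):x\in E,\ G(x)\cap(b+D)\neq\emptyset\}.
\]

Following Ref. 1, the *directed derivative* of \((F,G)\) at \((x_0,y_0,z_0)\) has as its graph the tangent cone at that point to

\[
\mathcal G=\{(x,y,z):x\in E,\ y\in F(x)-K_0,\ z\in G(x)-D\}.
\]

Since \(\mathcal G\) is convex, this is the closed cone generated by \(\mathcal G-(x_0,y_0,z_0)\).

**Theorem 6.1.** Under these assumptions, with \(Y=R^m\) and \(Z=R^n\), let \(K\) be an ordering cone. For almost every \(\rho\) such that \(\rho K\supset K_0\), there is a set \(N\subset Z\), empty if \(n\le2\) and \(\mathcal H^{n-2}\)-null if \(n\ge3\), with the following property. Let

\[
b\in\operatorname{int}(G(E)-D)\setminus N,\quad x_0\in E,\quad y_0\in F(x_0),\quad z_0\in G(x_0)\cap(b+D).
\]

Then the following statements are equivalent.

(a) \(y_0\in\max(F_b;\rho K)\).

(b) \(y_0\in\operatorname{wmax}(F_b;\rho K)\).

(c) There exist \(l\in(\rho K)^+\) and \(u\in D^+\), not both zero, such that

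\[
u\cdot(z_0-b)=0,\qquad l\cdot y+u\cdot z\le0, \tag{14}
\]

for all \((y,z)\) in the range of the directed derivative at \((x_0,y_0,z_0)\).

**Proof.** The function \(H(b)=F_b-K_0\) has graph \(\{(z,y):(x,y,z)\in\mathcal G\}\). So it is concave, with domain \(G(E)-D\). Take \(N=N(H,\rho K)\), which has the stated size by Theorem 5.1. Clearly, (a) implies (b).

Assume (b). Since \(K_0\subset\rho K\), the point \(y_0\) is weak maximal in \(H(b)\). Lemma 2.1(a) gives a nonzero \(l\in(\rho K)^+\) and \(u\in Z\) with

\[
l\cdot(y-y_0)+u\cdot(z-b)\le0,\qquad\text{for all }(x,y,z)\in\mathcal G. \tag{15}
\]

Taking \(y=y_0\) and \(z\in z_0-D\) shows that \(u\in D^+\) and \(u\cdot(z_0-b)\le0\). As \(z_0-b\in D\), equality holds. Thus (15) gives (14).

Assume (c). Then (15) holds. If \(l\) were zero, the nonzero functional \(u\) would be maximized over \(G(E)-D\) at the interior point \(b\). So \(l\ne0\), and (15) with \(z=b\) shows that \(y_0\) is weak maximal in \(H(b)\). Since \(b\notin N\), it is maximal in \(H(b)\), and hence in \(F_b\). □

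For example, let \(f=(f_1,\dots,f_m)\) have concave components, and take \(K=K_0=R^m_+\). If \(\rho^{-1}\) has positive entries, then \(\rho K\supset K_0\), and maximizing \(f\) with respect to \(\rho K\) is Pareto maximization of \(\rho^{-1}f\). Suppose that there are at most two concave inequality constraints. Then, for almost every positive mixing of the objectives, weak Pareto points are Pareto points simultaneously for all right-hand sides satisfying Slater's condition.

Two limitations should be noted. Theorems 5.1 and 6.1 assert nothing for one prescribed cone, and the square in Section 1 shows that they cannot. Also, the decision space may be infinite-dimensional, but the proofs require the objective and constraint spaces to be finite-dimensional.
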